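\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\qed}{\hfill $\square$}
\newenvironment{proof}{\noindent {\bf Proof.}\ }{\qed\par\vskip 4mm\par}

\title{Stability Thresholds in Multilevel Network Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multilevel network games of Abshoff, Cord-Landwehr, Jung, and Skopalik, each of $n$ nodes decides whether to pay for a gateway to a high-speed backbone, and improving responses can cycle forever.
We show that all cycles disappear if nodes move only to reduce their costs by a factor of more than $\varphi=(1+\sqrt5)/2$.
Every sequence of such moves ends after at most $4n$ steps in the SUM-game and $2n$ steps in the MAX-game.
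Convergence persists for arbitrary edge lengths, individual prices, and all monotone subadditive distance costs.

For weighted SUM-games with individual prices, in which backbone distances are at most $\mu\le1$ times the ordinary distances, the exact threshold is $\max\{\varphi,\sqrt{1+2\mu}\}$.
From this factor on, every sequence converges to an approximate equilibrium.
For every smaller rational factor, it is NP-complete to decide whether an approximate equilibrium exists.

Finally, for any number of layers that are ordered by speed and sold under a common price list, a $4$-approximate equilibrium exists and can be computed in polynomial time.
If the layers are not ordered by speed, no finite factor suffices, even for two layers.
\end{abstract}

\section{Introduction}
Slow access networks are commonly overlaid by faster backbones, and each participant decides for itself whether a connection to a faster layer is worth its price.
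Abshoff, Cord-Landwehr, Jung, and Skopalik~\cite{ACJS14} modeled this situation by multilevel network games and asked whether the selfish decisions ever settle.
In general they do not.
The obstacle is that gateways are both substitutes and complements.
A gateway close to a node $v$ makes a gateway at $v$ dispensable, whereas a gateway close to the communication partners of $v$ makes it valuable.

We show that a small, fixed amount of inertia removes this obstacle on every network, and for weighted games we determine exactly how much is needed.
The underlying reason is that the layers are ordered by speed.
With such an order and a common price list, approximately stable states exist for any number of layers, with a factor that does not depend on this number.

\paragraph{Model and Notations.}
Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ nodes, positive edge lengths, and shortest path metric $d$.
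The backbone is a pseudometric $d'$ on $V$.
A strategy profile is a nonempty set $S\subseteq V$ of \emph{gateways}.
A node \emph{opens} by joining $S$ and \emph{closes} by leaving it.
As in~\cite{ACJS14}, a sole gateway may not close; otherwise the empty profile would trivially be stable.

Any two nodes $a,b$ are linked at length $d(a,b)$, and any two gateways also at length $d'(a,b)$.
The resulting shortest path distance is $\delta_S$.
The backbone has \emph{latency at most $\mu$} if $d'\le\mu d$.
For $\mu\le1$ it never pays to enter the backbone twice, so
\[
\delta_S(v,u)=\min\Bigl\{d(v,u),\ \min_{a,b\in S}\bigl(d(v,a)+d'(a,b)+d(b,u)\bigr)\Bigr\}.
\]
Node $v$ has a price $\alpha_v>0$ and private costs
\[
c_v(S)\coloneqq|S\cap\{v\}|\,\alpha_v+N_v\bigl(\delta_S(v,\cdot)\bigr).
\]
Throughout, the \emph{distance costs} $N_v:\mathbb R_{\ge0}^V\to\mathbb R_{\ge0}$ are monotone and subadditive.
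In a \emph{weighted SUM-game}, $N_v(x)=\sum_u\omega_{vu}x_u$ with weights $\omega_{vu}\ge0$ that need not be symmetric.
The \emph{original} SUM-game and MAX-game of~\cite{ACJS14} have unit edge lengths, latency $0$, one price $\alpha$, and $N_v(x)=\sum_ux_u$ or $N_v(x)=\max_ux_u$, respectively.
Dividing $c_v$ by $\alpha_v$ changes no incentives, so individual prices can always be absorbed into the weights.
Games with more than two layers are defined in Section~\ref{sec:many}.

For $\beta\ge1$, a strategy change is a \emph{$\beta$-improving response} ($\beta$-IR) if the old costs of the node exceed $\beta$ times its new costs.
A profile without a $\beta$-IR is a \emph{$\beta$-approximate Nash equilibrium} ($\beta$-NE).
A game is a \emph{$\beta$-FIPG} if it has the corresponding finite improvement property, that is, if every sequence of $\beta$-IRs is finite.
Positive results for one factor carry over to all larger factors.
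In computational statements, the input and $\mu$ are rational and the functions $N_v$ can be evaluated in polynomial time.

\paragraph{Our Questions.}
For which $\beta$ does every network have a $\beta$-NE?
For which $\beta$ do uncoordinated nodes reach one, and how many moves do they need?
How do the answers depend on the speed and on the number of the layers?

\paragraph{Related Work.}
Abshoff et al.~\cite{ACJS14} showed that neither original game has the finite improvement property.
In the SUM-game there are even profiles from which no improving sequence reaches an equilibrium.
Their existence results concern special ranges of $\alpha$ and, for the MAX-game, graphs of large girth, and they asked how to compute equilibria in the remaining cases.
A longer treatment is in the thesis of Cord-Landwehr~\cite{CL16}.
We know of no earlier guarantee for approximate equilibria in these games.
The model belongs to the family of network creation games of Fabrikant et al.~\cite{FLMPS03}, for which Kawald and Lenzner~\cite{KL13} found improving cycles in many variants.
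A backbone that discounts distances by a factor is standard in hub location~\cite{OK87}.

Our starting point is to give each node a radius and to treat the nodes in order of increasing radius.
This idea is known from facility location, see Mettu and Plaxton~\cite{MP03}.
Related greedy constructions give exact equilibria in the selfish caching game of Chun et al.~\cite{CCWBPK04} and in a class of interconnection games of Moradi Shahrivar and Sundaram~\cite{MS16}.
In selfish caching, the best response of a node depends only on its distance to the nearest other facility.
In a multilevel game it depends on all gateways, and the task is to find the factor at which a fixed radius nevertheless governs all moves.

Dynamics with a multiplicative threshold are well studied for congestion games.
They converge quickly in symmetric games with bounded jumps~\cite{CS07}, while in general approximate equilibria are PLS-hard to find~\cite{SV08}.
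The golden ratio also occurs as an approximation guarantee for the coordination games of Anshelevich and Sekar~\cite{AS14}.
Christodoulou et al.~\cite{CGGPW20} turn weighted congestion games without approximate equilibria into NP-hardness proofs.
Our first reduction follows this general plan, with different gadgets.

\paragraph{Our Results.}
Let $\varphi=(1+\sqrt5)/2$.
Every game with latency $0$ is a $\varphi$-FIPG, and a $\varphi$-NE can be computed greedily (Theorem~\ref{thm:golden}).
In the original games, for every graph, price, and initial profile, a sequence of $\varphi$-IRs has at most $4n$ moves (SUM) or $2n$ moves (MAX).
With latency $0$ and unit edge lengths, weighted SUM-games need at most $2n^2$ moves (Theorem~\ref{thm:time}).
The factor $\varphi$ is optimal as soon as the original SUM-game is given individual prices, even on trees (Theorem~\ref{thm:tree}).
We do not determine the optimal factor for the original games themselves.
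For convergence in the original SUM-game it lies between $1.28$ and $\varphi$ (Proposition~\ref{prop:uniform}).

For weighted SUM-games with latency at most $\mu\le1$, existence, convergence, and complexity all change at the same factor $\max\{\varphi,\sqrt{1+2\mu}\}$ (Theorem~\ref{thm:threshold}).
For general distance costs and $\mu\le1$, the factor $2$ suffices (Corollary~\ref{cor:two}).

With any number of layers that are ordered by speed and have a common price list, a $4$-NE exists and can be computed in polynomial time (Theorem~\ref{thm:many}).
Without the order, for every $\beta$ there is a two-layer game on nine nodes that has no $\beta$-NE (Theorem~\ref{thm:unordered}).

\section{The SUM-Game and the MAX-Game}
This section treats backbones of latency $0$.
One theorem covers both original games and all their weighted versions.

\begin{theorem}\label{thm:golden}
Every game with latency $0$ and monotone subadditive distance costs is a $\varphi$-FIPG, and a $\varphi$-NE can be computed in polynomial time.
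\end{theorem}

\subsection{Equilibria and Convergence Properties}
The theorem follows from the next two lemmas.
For a profile $S$, let $r_v\coloneqq d(v,S\setminus\{v\})$.
This distance is finite whenever $v$ is allowed to move.
The first lemma holds for every backbone.

\begin{lemma}\label{lem:radius}
Suppose that each node $v$ has a nondecreasing function $h_v$, independent of the profile, such that $h_v(r_v)>\beta\alpha_v$ whenever opening is a $\beta$-IR for $v$, and $h_v(r_v)\le\beta\alpha_v$ whenever closing is.
Then the game is a $\beta$-FIPG, and a $\beta$-NE can be found in polynomial time with at most $n^2$ evaluations of these functions.
\end{lemma}
\begin{proof}
Let the \emph{radius} $\rho_v$ be the smallest $x\in\{d(v,u):u\ne v\}$ with $h_v(x)>\beta\alpha_v$, or $\infty$ if there is none.
Then $v$ opens only if $r_v\ge\rho_v$, and closes only if $r_v<\rho_v$.

In a sequence of $\beta$-IRs, call an opening of $v$ \emph{undone} if $v$ closes later.
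At the first such closing, let $w$ be a nearest other gateway.
Since $d(v,w)<\rho_v$, node $w$ was not a gateway when $v$ opened.
So the latest opening of $w$ took place while $v$ was a gateway.
We call it the \emph{parent} of the opening of $v$.
It satisfies
\begin{equation}\label{eq:parent}
\rho_w\le d(v,w)<\rho_v .
\end{equation}
Different openings of $v$ have different parents, and at most one opening of $v$ is not undone.
By induction on the radius, every node opens only finitely often.

To compute a $\beta$-NE, scan the nodes by nondecreasing radius.
Open the first node, and open each further node $v$ if all earlier gateways are at distance at least $\rho_v$.
In the end, every non-gateway has $r_v<\rho_v$.
Every gateway has $r_v\ge\rho_v$, because a later gateway $w$ satisfies $d(v,w)\ge\rho_w\ge\rho_v$.
Hence no node has a $\beta$-IR.
\end{proof}

Fix a node $v$ and a nonempty set of other gateways.
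We write $C_u$ and $O_u$ for the communication distance from $v$ to $u$ when $v$ is closed and open, respectively, and put $T_u\coloneqq\min\{d(v,u),r_v\}$.
Inequalities between vectors are meant coordinatewise.

\begin{lemma}\label{lem:golden}
For latency $0$, the functions $h_v(x)\coloneqq N_v(\min\{d(v,\cdot),x\})$ satisfy the hypothesis of Lemma~\ref{lem:radius} with $\beta=\varphi$.
\end{lemma}
\begin{proof}
With $q_u\coloneqq d(u,S\setminus\{v\})$ we have
\begin{equation}\label{eq:CO}
C_u=\min\{d(v,u),r_v+q_u\},\qquad O_u=\min\{d(v,u),q_u\}.
\end{equation}
Thus $O\le C$, $T\le C$, and $C\le O+T$.
If opening is a $\varphi$-IR, then $N_v(C)>\varphi(\alpha_v+N_v(O))$, and so
\[
h_v(r_v)=N_v(T)\ge N_v(C)-N_v(O)>\varphi\alpha_v .
\]
If closing is a $\varphi$-IR, then $\varphi N_v(C)<\alpha_v+N_v(O)\le\alpha_v+N_v(C)$.
Hence $h_v(r_v)\le N_v(C)<\alpha_v/(\varphi-1)=\varphi\alpha_v$.
\end{proof}

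\subsection{Convergence Time}
The induction in Lemma~\ref{lem:radius} gives only an exponential bound on the number of moves.
For sums we can do much better, because the radii of the gateways displaced by one opening grow geometrically.
Let $\Delta$ be the ratio of the largest to the smallest distance between distinct nodes.
For unit edge lengths, $\Delta\le n-1$.

\begin{theorem}\label{thm:time}
A sequence of $\varphi$-IRs has at most
\begin{enumerate}
\item[(a)] $2n\Delta+n$ moves in a weighted SUM-game with latency $0$,
\item[(b)] $4n$ moves in the original SUM-game,
\item[(c)] $2n$ moves in the original MAX-game.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the functions of Lemma~\ref{lem:golden} and their radii.
The parent relation turns the openings of the sequence into a forest.
Its roots are the openings that are not undone, so there are at most $n$ trees.
Apart from at most $n$ closings of initial gateways, the closings correspond to the non-root vertices.

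(a) By~\eqref{eq:CO}, either $C_u=d(v,u)\ge O_u$, or $C_u=r_v+q_u$ and $O_u\le q_u$.
Therefore
\[
\varphi C_u-O_u\ \ge\ \min\{(\varphi-1)d(v,u),\ \varphi r_v\}\ =\ \frac1\varphi\min\{d(v,u),\ \varphi^2r_v\}.
\]
When $v$ closes, $\sum_u\omega_{vu}(\varphi C_u-O_u)<\alpha_v$.
So if an opening of $w$ is the parent of an opening of $v$, then
\begin{equation}\label{eq:gap}
h_v\bigl(\varphi^2d(v,w)\bigr)<\varphi\alpha_v,\qquad\text{and hence}\qquad\rho_v>\varphi^2d(v,w)\ge\varphi^2\rho_w .
\end{equation}
Consider two children of the same opening of $w$, at nodes $v,v'$ with $\rho_v\le\rho_{v'}$.
Both nodes are gateways when $w$ opens, so one of them opened in the presence of the other.
This gives
\[
\rho_v\le d(v,v')\le d(v,w)+d(w,v')<(\rho_v+\rho_{v'})/\varphi^2,
\]
that is, $\rho_{v'}>(\varphi^2-1)\rho_v=\varphi\rho_v$.

Let $D$ be the diameter of $G$.
Every node that opens has radius at most $D$.
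We show by induction that the subtree rooted at an opening of $w$ has at most $D/\rho_w$ vertices.
This is clear for a leaf.
Otherwise let $x_1<\dots<x_m$ be the radii of the children.
Then
\[
1+\sum_{i=j}^m\frac D{x_i}\le\varphi^2\frac D{x_j}\qquad\text{for }j=m,m-1,\dots,1 .
\]
For $j=m$ this holds since $2\le\varphi^2$.
The step from $j+1$ to $j$ uses $x_{j+1}>\varphi x_j$ and $1+\varphi=\varphi^2$.
The case $j=1$ and $x_1>\varphi^2\rho_w$ complete the induction.
Hence there are at most $n\Delta$ openings.

(b) Here $h_w(x)\le nx$, so every radius exceeds $\varphi\alpha/n$.
Put $y\coloneqq\varphi^3\alpha/n$.
By~\eqref{eq:gap}, a node $v$ with an undone opening has $h_v(y)<\varphi\alpha$ and $\rho_v>y$.
Suppose that two nodes $v,v'$ are gateways at the same time, both through undone openings.
Then $d(v,v')\ge\min\{\rho_v,\rho_{v'}\}>y$, so
$\min\{d(v,u),y\}+\min\{d(v',u),y\}\ge y$ for every $u$.
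Summing over $u$ gives $2\varphi\alpha>ny=\varphi^3\alpha$, which is false.
Consequently, a root has at most one child, and this child is a leaf.
There are thus at most $2n$ openings and $2n$ closings.

(c) Here $h_v(d(v,u))=d(v,u)$ for all $u$, so every radius exceeds $\varphi\alpha$.
In~\eqref{eq:parent}, the first inequality would give $d(v,w)>\varphi\alpha$ and the second $d(v,w)\le\varphi\alpha$.
So no opening is undone.
\end{proof}

\subsection{Below the Golden Ratio}
The first two constructions use a path with leaves at both ends, the graph on which~\cite{ACJS14} found improving cycles.

\begin{theorem}\label{thm:tree}
For every $1\le\beta<\varphi$ there are a tree with unit edge lengths and individual prices for which the SUM-game with latency $0$ and all weights $1$ has no $\beta$-NE.
\end{theorem}
\begin{proof}
Since $\beta(\beta-1)<1$, we can choose $\gamma$ with $\beta-1<\gamma<1/\beta$.
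For a large integer $z$, take a path of length $z^5$ from $u$ to $w$, and let $v$ be its node at distance $z^3$ from $u$.
Attach $z^{10}$ leaves to $u$ and $z^7$ leaves to $w$.
Set $\alpha_u=z^{11}$, $\alpha_v=\gamma z^{13}$, and $\alpha_w=1$.
All other nodes have price $z^{16}$.
The path nodes contribute $O(z^{10})$ to the distance costs of any node.

Suppose first that there is a single gateway.
If it is at least as close to $u$ as to $w$, then $w$ reduces its costs from $(1+o(1))z^{15}$ to at most $(\frac12+o(1))z^{15}$ by opening.
Otherwise $u$ reduces its costs from $(1+o(1))z^{12}$ to at most $(\frac12+o(1))z^{12}$ by opening.
Both moves are $\beta$-IRs, as $\beta<2$.

All distance costs are $O(z^{15})$, so a $\beta$-NE with several gateways is a subset of $\{u,v,w\}$.
Each of the four candidates has a $\beta$-IR:
\begin{center}
\begin{tabular}{c|c|c|c}
Profile & Move & Costs before, at least & Costs after\\\hline
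$\{u,v\}$ & $w$ opens & $(1-o(1))z^{15}$ & $O(z^{10})$\\
$\{u,w\}$ & $v$ opens & $z^{13}$ & $(\gamma+o(1))z^{13}$\\
$\{u,v,w\}$ & $u$ closes & $z^{11}$ & $O(z^{10})$\\
$\{v,w\}$ & $v$ closes & $(1+\gamma)z^{13}$ & $(1+o(1))z^{13}$
\end{tabular}
\end{center}
\end{proof}

Some inertia is also needed when all prices are equal.

\begin{proposition}\label{prop:uniform}
For $1\le\beta<(1+\sqrt{17})/4\approx1.281$, the original SUM-game is in general not a $\beta$-FIPG.
\end{proposition}
\begin{proof}
Choose $a$ with $2\beta-1<a<2/\beta$.
Take a path of length $2z$ from $u$ to $w$ with midpoint $v$, attach $z^2$ leaves to each end, and let $\alpha=az^3$.
Starting from $\{w\}$, let $u$ open, $v$ open, $u$ close, and $v$ close.
In units of $z^3$ and up to $o(1)$, the costs of the moving node change as $2\to a$, $2\to a$, $a\to1$, and $a+1\to2$.
For large $z$, all four moves are $\beta$-IRs.
\end{proof}

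From now on, the \emph{targets} of a node $v$ are the nodes $u$ with $\omega_{vu}>0$.
In all our constructions, the targets of a node share a total weight of $1$ equally.

\begin{theorem}\label{thm:sat}
For every fixed $1\le\beta<\varphi$, it is NP-hard to decide whether a weighted SUM-game with latency $0$ has a $\beta$-NE.
\end{theorem}
\begin{proof}
Choose rationals $\gamma,\lambda$ with $\beta-1<\gamma<1/\beta$ and $\max\{\beta,3/\beta-1/2\}<\lambda<3/\beta$.
All edges will have length at least $1$.
A \emph{copier} of a node $t$ is a node of price $\gamma$ that has an edge of length $1$ to its only target $t$.
A \emph{tester} is a node of price $\lambda$ that has an edge of length $3$ to each of its targets, and its own copier attached as a leaf.

We reduce from 3-SAT~\cite{GJ79}, where we may assume that every literal occurs in a clause.
\begin{itemize}
\item Two nodes $g,g'$ of prices $1/2$ and $1$ are joined by an edge of length $20$. Each is the target of the other.
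\item Each literal is represented by a literal node and a twin, which are copiers of each other.
\item Each clause has a tester with target $g$. It is also joined to the literal nodes of the clause by edges of length $1$.
\item Each variable has a tester whose targets are its two literal nodes.
\end{itemize}

Let $S$ be a $\beta$-NE.
All nodes except $g'$ are within distance $8$ of $g$.
If $g'$ were closed, opening would reduce its costs from $20$ to at most $9$.
So $g'\in S$.
Then also $g\in S$, since $g$ pays $1/2$ if open and at least $1$ if closed.
In particular, every gateway is allowed to close.

A closed copier pays $1$.
An open copier pays $\gamma$ if its target is open and $1+\gamma$ otherwise.
By the choice of $\gamma$, a copier is in $S$ exactly if its target is.

Consider a tester $u$ all of whose targets are in $S$.
It pays $\lambda$ if open and $r_u$ if closed.
If $u$ were open, its copier would be open too, so $r_u=1$ and closing would be a $\beta$-IR.
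Hence $u$ and its copier are closed, and $r_u\le\beta\lambda<3$.

For a variable tester this is impossible, since only its copier is at distance less than $3$.
So no two complementary literal nodes are open.
For a clause tester, the nodes at distance less than $3$ are its copier, its literal nodes, their twins, and other clause testers.
All clause testers and their copiers are closed, so a literal node of the clause is open.
Thus the open literals extend to a satisfying assignment.

Conversely, given a satisfying assignment, open $g$, $g'$, the true literal nodes, and their twins.
Neither $g$, $g'$, nor a copier can improve.
A clause tester pays $1<\lambda$.
A variable tester pays at most $3$.
After opening it would pay at least $\lambda+1/2>3/\beta$, as one of its targets is closed.
So the profile is a $\beta$-NE.
\end{proof}

\section{The Game with Backbone Latencies}
We now let the backbone have its own geometry.
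For weighted sums, the golden ratio remains the threshold up to latency $\varphi/2\approx0.81$.
Beyond this value, the threshold rises to $\sqrt3$.

\begin{theorem}\label{thm:threshold}
Fix $\mu\in[0,1]$ and let $\beta^*\coloneqq\max\{\varphi,\sqrt{1+2\mu}\}$.
For weighted SUM-games with latency at most $\mu$, the following holds.
\begin{enumerate}
\item[(a)] If $\beta\ge\beta^*$, every game is a $\beta$-FIPG, and a $\beta$-NE can be computed in polynomial time.
\item[(b)] If $1\le\beta<\beta^*$, some games have no $\beta$-NE. Deciding whether one exists is NP-hard, and NP-complete for rational $\beta$.
\end{enumerate}
\end{theorem}

Part (a) follows from Lemmas~\ref{lem:radius} and~\ref{lem:latency}.
Part (b) follows from the reductions in Theorem~\ref{thm:sat} and Lemma~\ref{lem:kernel}, whose no-instances give games without a $\beta$-NE.
Membership in NP is immediate.

\subsection{Equilibria and Convergence Properties}

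\begin{lemma}\label{lem:latency}
In a weighted SUM-game with latency at most $\mu\le1$, the hypothesis of Lemma~\ref{lem:radius} holds for $\beta=\beta^*$.
\end{lemma}
\begin{proof}
Fix $v$ and let $h_v\coloneqq\sum_u\omega_{vu}f_u$, where
\[
f_u(x)\coloneqq\min\{d(v,u),\ d'(v,u)+(1+\mu)x\}-\beta d'(v,u).
\]
These functions are nondecreasing.
Opening is a $\beta$-IR exactly if $\sum_u\omega_{vu}(C_u-\beta O_u)>\beta\alpha_v$, and closing is one exactly if $\sum_u\omega_{vu}(\beta C_u-O_u)<\alpha_v$.
So it suffices to show for every $u$ that
\begin{equation}\label{eq:sandwich}
C_u-\beta O_u\ \le\ f_u(r_v)\ \le\ \beta(\beta C_u-O_u).
\end{equation}

Since $d'\le d$, an open node $v$ has a shortest route to $u$ that either avoids the backbone or enters it at $v$.
When closed, $v$ can enter at a nearest gateway $a$ instead, at an extra length of at most $d(v,a)+d'(a,v)$.
Thus
\begin{equation}\label{eq:detour}
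C_u\le\min\{d(v,u),\ O_u+(1+\mu)r_v\}.
\end{equation}
The right-hand side minus $\beta O_u$ is nonincreasing in $O_u$, and $O_u\ge d'(v,u)$.
This proves the first inequality of~\eqref{eq:sandwich}.

For the second, if $C_u=d(v,u)$, then
$\beta(\beta C_u-O_u)\ge\beta(\beta-1)d(v,u)\ge d(v,u)\ge f_u(r_v)$, because $\beta\ge\varphi$.
Otherwise there are gateways $a,b\neq v$ such that $C_u=x+y+z$ with $x=d(v,a)\ge r_v$, $y=d'(a,b)$, and $z=d(b,u)$.
With $m\coloneqq d'(v,b)$ we have
\[
O_u\le m+z,\qquad d'(v,u)\ge m-\mu z,\qquad m\le\mu x+y .
\]
The middle inequality gives $f_u(r_v)\le(1+\mu)x-(\beta-1)(m-\mu z)$.
The other two then yield
\begin{align*}
\beta(\beta C_u-O_u)-f_u(r_v)
&\ge(\beta^2-1-\mu)x+\beta^2y+(\beta-1)(\beta-\mu)z-m\\
&\ge(\beta^2-1-2\mu)x+(\beta^2-1)y+(\beta-1)(\beta-\mu)z .
\end{align*}
All three coefficients are nonnegative.
\end{proof}

\begin{corollary}\label{cor:two}
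Every game with latency at most $1$ and monotone subadditive distance costs is a $2$-FIPG.
\end{corollary}
\begin{proof}
We have $O\le C$ and $T\le C$, and~\eqref{eq:detour} gives $C\le O+2T$.
As in Lemma~\ref{lem:golden}, opening requires $N_v(T)>\alpha_v$ and closing requires $N_v(T)<\alpha_v$.
Apply Lemma~\ref{lem:radius} with $h_v(x)=2N_v(\min\{d(v,\cdot),x\})$.
\end{proof}

\subsection{Games without Approximate Equilibria}
With positive latency, a gateway can be useful to its neighbor although the converse fails.
This lets us encode directed graphs.

\begin{lemma}\label{lem:kernel}
For fixed $0<\mu\le1$ and $1\le\beta<\sqrt{1+2\mu}$, it is NP-hard to decide whether a weighted SUM-game with latency at most $\mu$ has a $\beta$-NE.
\end{lemma}
\begin{proof}
In a loopless digraph, let $\Gamma(v)$ be the set of out-neighbors of $v$.
A \emph{kernel} is a node set $K$ such that $v\in K$ if and only if $\Gamma(v)\cap K=\emptyset$.
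Deciding whether a kernel exists is NP-complete, by a result of Chv\'atal (see~\cite[GT57]{GJ79}).
Deleting a sink together with its in-neighbors does not change the answer, so we may assume that the digraph is nonempty and has no sinks.

Replace every arc by a directed path with five arcs, and call the result $H$.
This does not change the answer either, since a kernel contains the first inner node of such a path exactly if it contains the last node.
In $H$, any two sets $\Gamma(v)$ are equal or disjoint.
Moreover, the nodes have positions in $\mathbb Z_5$ such that every arc increases the position by $1$.

In $G$, the arcs of $H$ become edges of length $1$, and all other pairs of nodes of $H$ are joined at length $3$.
Each $v\in H$ gets a leaf $t_v$ at distance $15$.
To obtain $d'$, multiply all lengths by $\mu$, add edges of length $0$ from each $t_v$ to all nodes of $\Gamma(v)$, and take shortest path distances.
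Then $d'\le\mu d$.
The nodes $v$ and $t_v$ are each other's only target.
Each $t_v$ has price $1$, and each $v\in H$ has a rational price $\gamma$ with
\[
\beta<\gamma+\mu<(1+2\mu)/\beta .
\]

Suppose that $t_v$ is a gateway.
If $v$ is open, it pays $\gamma+d'(v,t_v)=\gamma+\mu$.
If it is closed, it pays the minimum of $d(v,a)+d'(a,t_v)$ over all gateways $a$.
This minimum is $1$ if $\Gamma(v)$ contains a gateway.
Every other gateway $a$ gives at least $1+2\mu$:
\begin{itemize}
\item If $d(v,a)\ge3$, this is clear.
\item If $d(v,a)=2$, then $d'(a,t_v)\ge\mu$, since the nodes of $H$ at $d'$-distance $0$ from $t_v$ are exactly those of $\Gamma(v)$.
\item If $d(v,a)=1$, then $a$ is an in-neighbor of $v$. Its position differs by $2$ from that of $\Gamma(v)$, so $d'(a,t_v)\ge2\mu$.
\end{itemize}
So, if all $t_v$ are open, the nodes of $H$ have no $\beta$-IR exactly if the gateways among them form a kernel.

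It remains to consider the leaves.
If no node of $H$ is open, then some $t_v$ is, and $v$ reduces its costs from $15$ to less than $3$ by opening.
If some node of $H$ is open, then each $t_v$ pays $15$ when closed and at most $1+3+3$ when open.
As $\beta<2$ and kernels are nonempty, the $\beta$-NEs are exactly the unions of a kernel with the set of all $t_v$.
\end{proof}

If the backbone may be slower than $G$ for some pairs of nodes, no guarantee is possible.

\begin{theorem}\label{thm:unordered}
If $d'$ may be an arbitrary pseudometric, then for every $\beta\ge1$ there is a weighted SUM-game on nine nodes without a $\beta$-NE.
\end{theorem}
\begin{proof}
Let $M\coloneqq4\beta$.
The nodes are $i,i',i''$ for $i\in\{x,y,z\}$.
The graph has the edges $xz'$, $x'y'$, $yz$ of length $1$, the edge $xy$ of length $M^2$, the edge $xx'$ of length $M^4$, and an edge of length $M^5$ from each $i''$ to $x$.
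Let $d'$ be $0$ within each triple $\{i,i',i''\}$ and $M^4$ between triples.
Targets and prices are as follows.
\begin{center}
\begin{tabular}{c|c|c|c|c|c}
Node & $x$ & $y$ & $z$ & $i'$ & $i''$\\\hline
Target & $y$ & $y'$ & $x'$ & $i''$ & $x$\\
Price & $M$ & $M^3$ & $M$ & $1/M$ & $1$
\end{tabular}
\end{center}

Assume that there is a $\beta$-NE.
If $i''$ is open, then so is $i'$, which pays $1/M$ when open and at least $1$ when closed.
Hence some node other than $x'',y'',z''$ is open.
Each $i''$ then pays $M^5$ when closed and at most $3M^4$ when open.
So all $i''$, and with them all $i'$, are open.

Suppose that $x$ is open.
Then $y$ pays at most $M^2+1$ when closed, so $y$ is closed.
Now $z$ pays at least $M^2$ when closed, and at most $M+1$ when open, by the route $z,z',x,x'$.
So $z$ is open.
But then $x$ can close and pay at most $2$, by the route $x,z',z,y$.

Suppose that $x$ is closed.
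Then $y$ pays at least $M^4$ when closed and $M^3$ when open, so $y$ is open.
Now $z$ pays at most $2$ when closed, by the route $z,y,y',x'$, so $z$ is closed.
But then $x$ pays at least $M^2$, and it can open and pay at most $M+1$, by the route $x,x',y',y$.

In both cases $x$ has a $\beta$-IR.
\end{proof}

\section{The Game with Many Levels}\label{sec:many}
A \emph{hierarchy} consists of pseudometrics $d_0\ge d_1\ge\dots\ge d_L$ on $V$ and prices $0=p_0<p_1\le\dots\le p_L$, where $L\ge1$.
Each node $v$ chooses a level $s_v\in\{0,\dots,L\}$, which gives it access to the layers $0,\dots,s_v$.
Any two nodes $a,b$ are linked at length $d_{\min\{s_a,s_b\}}(a,b)$, and $\delta_s$ is the resulting shortest path distance.
The costs of $v$ are $p_{s_v}+N_v(\delta_s(v,\cdot))$.
At least one node has level $L$, and a sole such node may not move.
For $L=1$, this contains the games with latency at most $1$.
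Prices that differ between nodes by a constant factor per node can again be absorbed into the $N_v$.

\begin{theorem}\label{thm:many}
Every hierarchy with a common price list and monotone subadditive distance costs has a $4$-NE, regardless of the number of layers.
Such a profile can be computed in polynomial time.
\end{theorem}

A node on a low level may have to pass through gateways of all intermediate levels to reach a fast layer, and these detours add up.
To keep their total costs bounded, we occupy only levels whose prices grow geometrically.
Deviations to all levels remain allowed.

Define the \emph{key levels} $0=\ell_0<\dots<\ell_K=L$ from the top down, where $\ell_{k-1}$ is the highest level of price at most $p_{\ell_k}/2$.
A node on level $\ell_k$ has \emph{rank} $k$.
Write $P_k\coloneqq p_{\ell_k}$ and $D_k\coloneqq d_{\ell_k}$.
Then
\begin{equation}\label{eq:prices}
P_{k-1}\le P_k/2,\qquad\text{and}\qquad p_\ell>P_k/2\ \text{ for }\ \ell_{k-1}<\ell\le\ell_k .
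\end{equation}

Fix a profile that uses only key levels, and a node $v$ that is allowed to move.
For $1\le k\le K$, let $r_k$ be the $D_{k-1}$-distance from $v$ to a nearest other node of rank at least $k$, and let $T^k_u\coloneqq\min\{D_{k-1}(v,u),r_k\}$.
Let $X^j_u$ be the communication distance from $v$ to $u$ if $v$ chooses rank $j$.

\begin{lemma}\label{lem:ladder}
For $0\le i<j\le K$ we have $\ T^j\le X^i\le2X^j+2\sum_{k=i+1}^jT^k$.
\end{lemma}
\begin{proof}
Let $v$ have rank $i$.
Until a path from $v$ reaches a node of rank at least $j$, each of its links is at least as long as the $D_{j-1}$-distance of its ends.
So a path to $u$ has length at least $r_j$ or at least $D_{j-1}(v,u)$.
This is the first inequality.

For the second, we first show that $v$, at rank $i$, reaches any node $b\neq v$ of rank at least $m\ge i$ within distance
\begin{equation}\label{eq:ladder}
2\sum_{k=i+1}^mr_k+D_m(v,b).
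\end{equation}
For $m=i$, use the direct link.
Otherwise let $w_k$ be a node that attains $r_k$, and follow $v,w_{i+1},\dots,w_m,b$.
The first link has length $r_{i+1}$.
By the triangle inequality through $v$ and the order of the layers, the link $w_{k-1}w_k$ has length at most $D_{k-1}(w_{k-1},w_k)\le r_{k-1}+r_k$.
Likewise, the last link has length at most $r_m+D_m(v,b)$.
These bounds add up to~\eqref{eq:ladder}.

Now let $u\ne v$, and let $\pi$ be a simple shortest path from $v$ to $u$ when $v$ has rank $j$.
Let $a$ be its second node, and let $t$ be the minimum of $j$ and the rank of $a$.
The first link of $\pi$ has length $D_t(v,a)$, and no other link of $\pi$ depends on the rank of $v$.
If $t\le i$, then $X^i_u=X^j_u$.
Otherwise let $m\in\{i,\dots,t\}$ be maximal such that $T^k_u=r_k$ for all $i<k\le m$.

If $m=t$, we go to $a$ by~\eqref{eq:ladder} and continue along $\pi$.
This gives $X^i_u\le2\sum_{k=i+1}^mT^k_u+X^j_u$.

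If $m<t$, then $T^{m+1}_u=D_m(v,u)$.
Let $b$ be the last node on $\pi$ of rank greater than $m$.
Since $a$ is such a node, $b\ne v$.
Let $\sigma\le X^j_u$ be the length of $\pi$ from $b$ to $u$.
Each link of this part has an end of rank at most $m$, so $D_m(b,u)\le\sigma$.
Hence $D_m(v,b)\le T^{m+1}_u+\sigma$.
Going to $b$ by~\eqref{eq:ladder} and continuing along $\pi$ gives
$X^i_u\le2\sum_{k=i+1}^mT^k_u+T^{m+1}_u+2\sigma$.
As $m+1\le j$, the claim follows.
\end{proof}

The \emph{preferred rank} of $v$ is the largest $k\ge1$ with $N_v(T^k)>P_k/3$, or $0$ if there is none.

\begin{lemma}\label{lem:preferred}
At its preferred rank, the costs of $v$ are at most $4$ times its costs at any level $\ell\in\{0,\dots,L\}$.
\end{lemma}
\begin{proof}
Let $i$ be the preferred rank and $A\coloneqq P_i+N_v(X^i)$.
Let $j$ be minimal with $\ell\le\ell_j$.
Raising a level never lengthens a link.
So by~\eqref{eq:prices}, the costs at level $\ell$ are at least $B\coloneqq P_j/2+N_v(X^j)$.

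If $j=i$, then $A\le2B$.
If $j<i$, Lemma~\ref{lem:ladder} gives $N_v(X^j)\ge N_v(T^i)>P_i/3$.
Together with $X^j\ge X^i$, this yields $A\le4B$.
If $j>i$, then $N_v(T^k)\le P_k/3$ for all $k>i$, and Lemma~\ref{lem:ladder} and~\eqref{eq:prices} give
\[
A\le\frac{P_j}2+2N_v(X^j)+\frac23\sum_{k=i+1}^jP_k\le\frac{11}6P_j+2N_v(X^j)\le4B .
\]
\end{proof}

The next lemma completes the proof of Theorem~\ref{thm:many}.

\begin{lemma}
One can compute in polynomial time a profile on key levels in which every node that is allowed to move has its preferred rank.
\end{lemma}
\begin{proof}
Let $\rho_{v,k}$ be the smallest $x\in\{D_{k-1}(v,u):u\ne v\}$ with
\[
N_v(\min\{D_{k-1}(v,\cdot),x\})>P_k/3,
\]
or $\infty$ if there is none.
The preferred rank of $v$ is then the largest $k$ with $r_k\ge\rho_{v,k}$, or $0$.

For $k=K,\dots,1$, scan the unassigned nodes by nondecreasing $\rho_{v,k}$.
Assign rank $k$ to $v$ if all nodes assigned so far have $D_{k-1}$-distance at least $\rho_{v,k}$ from $v$.
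In particular, the very first node receives rank $K$.
The remaining nodes receive rank $0$.

Let $v$ receive rank $i$.
For $k>i$ it was rejected in round $k$, so $r_k<\rho_{v,k}$.
If $i\ge1$, then $r_i\ge\rho_{v,i}$, since a node $w$ that is assigned later in round $i$ satisfies $D_{i-1}(v,w)\ge\rho_{w,i}\ge\rho_{v,i}$.
\end{proof}

The nodes can also reach a $4$-NE without a central schedule.

\begin{proposition}\label{prop:dynamics}
In the setting of Theorem~\ref{thm:many}, start from any profile on key levels.
In any order, let one node at a time that has a $4$-IR move to its preferred rank.
Then every move lowers the costs of the moving node, and the process ends in a $4$-NE.
\end{proposition}
\begin{proof}
Each move lowers the costs by Lemma~\ref{lem:preferred}.
Suppose that the process is infinite, and let $k\ge1$ be the highest rank that is entered infinitely often.
Let $U$ be the set of nodes that enter rank $k$ infinitely often, and let $v\in U$ minimize $\rho_{v,k}$.
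From some time on, no higher rank is entered, and only nodes of $U$ enter rank $k$.

When $v$ enters rank $k$ after this time, it has $r_k\ge\rho_{v,k}$.
Its next move goes down, so by then $r_k<\rho_{v,k}$.
In between, a node $w\in U$ with $D_{k-1}(v,w)<\rho_{v,k}$ must have entered rank $k$.
Hence $\rho_{w,k}\le D_{k-1}(v,w)<\rho_{v,k}$, a contradiction.
\end{proof}

\section{Conclusion and Future Work}
The cycles of multilevel network games depend on moves of small relative gain.
If nodes ignore gains up to the golden ratio, both original games settle after linearly many moves.
For weighted SUM-games with latency at most $\mu\le1$, one threshold separates guaranteed convergence from NP-hardness of existence.
An order of the layers by speed, together with a common price list, keeps the factor constant however many layers there are.

Three questions remain open.
The first is the exact threshold for the original games, in which all prices and weights are equal.
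The second is the best factor for hierarchies, which lies between $\sqrt3$ and $4$.
The third is whether a factor independent of the number of layers survives when every node has its own arbitrary price list.

\end{document}
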